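\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality after the\\
Sequential Detection of Multiple Side Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{WB2} monitor two correlated side effects until one of the
counts crosses its threshold or a maximal sample size is reached. Their main
limit theorem states that the sample proportions at termination are jointly
asymptotically normal. We give a short proof. The counts cannot overshoot their
boundaries, so the terminal sample size satisfies an exact equation. Given this
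equation, one second-moment calculation shows both that the sample size is nearly
deterministic and that the stopped sum is close to a fixed-sample sum. The
ordinary central limit theorem finishes the proof. No renewal theorem, maximal
inequality or random-index limit theorem is used, and the ways of terminating are
not treated separately. The proof covers every correlation and any number of side
effects. We also recover the error bounds of the test, the consistency of the
estimators and the limit law of the relative risk.

\medskip
\noindent\textbf{Keywords:} Curtailed sequential test; Asymptotic normality;
Wald's identities; ASN.
\end{abstract}

\section{Introduction}

\citet{WB1} studied a curtailed sequential test for one side effect of a
treatment, and \citet{WB2} extended it to two dependent side effects. Inference
after the bivariate test rests on Theorem~3 of the latter paper, which says that
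the terminal sample proportions, centered and scaled by the square root of the
random sample size, have the same normal limit as in a sample of fixed size. That
theorem is the subject of this note. The original argument distinguishes three
ways of terminating, and handles two of them by the limit theorems of \citet{GJ}
for stopped two-dimensional sums, followed by the delta method. The step that
recombines the three cases has a gap (Remark~\ref{r:gap}).

The shortest complete route that we know in the literature goes through the
theorem of \citet{Ans}. One first proves a renewal law of large numbers, to show
that the sample size is asymptotic to a deterministic $n$. Following \citet{Ren},
one then confines the sample size to a window $n(1\pm\varepsilon)$, controls the
partial sums on each side of $n$ by Kolmogorov's maximal inequality, and takes a
second limit in $\varepsilon$. \citet[Appendix~A]{GM} write out the multivariate
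version. \citet{WB1} use Anscombe's theorem for a single side effect, and
\citet[Section~4.2]{KT} use a lemma of this type for sums indexed by a minimum of
dependent renewal counts, a setting close to the present one.

Here both stages are replaced by one calculation, the expansion of the square of
a finite sum. The calculation itself is classical. It gives Wald's identities
\citep{Wald,CRT}, whose use for first passage times is standard \citep{Gut}, and
comparing a martingale at two stopping times in mean square is also a familiar
device. Our contribution is to combine it with the exact equation \eqref{e:min},
which describes all three boundaries at once. The only limit theorems that the
proof then needs are the i.i.d.\ central limit theorem and Slutsky's lemma.

Section~\ref{s:test} describes the test and its error bounds.
Section~\ref{s:size} contains the one lemma needed for the main theorem, which is
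proved in Section~\ref{s:asym}. Section~\ref{s:disc} is a brief discussion, and
Section~\ref{s:tech} verifies two facts about the design and its power function.

\section{The Bivariate Sequential Test}\label{s:test}

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d.\ pairs of side effect indicators, with
$p_{ab}=\Prob(X_1=a,Y_1=b)$, mean $\theta=(\theta_x,\theta_y)'\in(0,1)^2$,
correlation $\rho$ and covariance matrix
\[
\Sigma=\begin{pmatrix}
\theta_x(1-\theta_x)&p_{11}-\theta_x\theta_y\\
p_{11}-\theta_x\theta_y&\theta_y(1-\theta_y)
\end{pmatrix}.
\]
We allow every $(\theta,\rho)$ for which such a distribution exists. Put
$S_n^x=\sum_{i\le n}X_i$, $S_n^y=\sum_{i\le n}Y_i$ and $S_n=(S_n^x,S_n^y)'$. Given
integers $N\ge1$ and $k_x,k_y\ge0$, let
\[
M=\inf\{n: S_n^x>k_x\text{ or }S_n^y>k_y\},\qquad M^*=\min\{M,N\}.
\]
The test takes $M^*$ observations. It rejects
$H_0:\theta_x\le\theta_x^0,\ \theta_y\le\theta_y^0$ when $M\le N$, so its power is
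$\Pi(\theta,\rho)=\Prob(M\le N)$.

For error levels $\alpha,\beta\in(0,1)$ with $\alpha/2+\beta<1$ and alternatives
$\theta_j^1>\theta_j^0$, Wang and Boukai choose marginal designs $(N_j,k_j)$ with
\begin{equation}\label{e:design}
\Prob_{\theta_j^0}(S^j_{N_j}>k_j)\le\alpha/2,\qquad
\Prob_{\theta_j^1}(S^j_{N_j}\le k_j)\le\beta,\qquad j=x,y,
\end{equation}
and take $N=\min\{N_x,N_y\}$. Their Theorem~1 is the following statement, in which
$\theta^i=(\theta_x^i,\theta_y^i)'$ and vectors are compared coordinatewise. We
include it for completeness; the main theorem does not depend on it.

\begin{thm}\label{t:err}
Assume \eqref{e:design} and fix $\rho$. Then
$\Pi(\theta,\rho)\le\Pi(\theta^0,\rho)\le\alpha$ for $\theta\le\theta^0$, and
$1-\Pi(\theta,\rho)\le1-\Pi(\theta^1,\rho)\le\beta$ for $\theta\ge\theta^1$.
\end{thm}

\begin{proof}
As in \citet{WB2}, write the rejection event as
$\{S_N^x>k_x\}\cup\{S_N^y>k_y\}$. At $\theta^0$ each of these events has
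probability at most $\alpha/2$, since $N\le N_j$. At $\theta^1$ an event with
$N_j=N$ has probability at least $1-\beta$. The other two inequalities follow from
the monotonicity of $\Pi$, proved in \textbf{A.2}.
\end{proof}

\section{On the Terminal Sample Size}\label{s:size}

In this section $N,k_x,k_y$ are arbitrary and $\|\cdot\|$ is the Euclidean norm.
Center and rescale the observations by setting
\[
\xi_i=\Bigl(\frac{X_i}{\theta_x}-1,\ \frac{Y_i}{\theta_y}-1\Bigr)',\qquad
W_n=(W_n^x,W_n^y)'=\sum_{i=1}^n\xi_i,\qquad
v=E\|\xi_1\|^2=\frac{1-\theta_x}{\theta_x}+\frac{1-\theta_y}{\theta_y}.
\]
If the counts grew exactly at their mean rates, sampling would end at time
\[
m=\min\Bigl\{N,\ \frac{k_x+1}{\theta_x},\ \frac{k_y+1}{\theta_y}\Bigr\}.
\]

\begin{lemma}\label{l:key}
For every integer $n$ with $0\le n\le N$,
\begin{equation}\label{e:iso}
E\|W_{M^*}-W_n\|^2=v\,E|M^*-n|.
\end{equation}
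Moreover, $EM^*\le m$ and $E(M^*-m)^2\le vm$.
\end{lemma}

\begin{proof}
Write
\[
W_{M^*}-W_n=\sum_{i=1}^N c_i\xi_i,\qquad c_i=\ind[i\le M^*]-\ind[i\le n].
\]
The coefficient $c_i$ is determined by the first $i-1$ observations, while $\xi_i$
is independent of them and has mean zero. Hence the summands have mean zero and
are orthogonal, and $E\|c_i\xi_i\|^2=vEc_i^2$. Since $\sum_ic_i^2=|M^*-n|$, this
proves \eqref{e:iso}. Taking $n=0$, we also get $EW_{M^*}=0$.

The counts increase by at most one at each step. So the three numbers $N-M^*$ and
$(k_j+1-S^j_{M^*})/\theta_j$, $j=x,y$, are nonnegative, and by the stopping rule
their minimum is zero. Adding $M^*$ to each of them gives
\begin{equation}\label{e:min}
M^*=\min\Bigl\{N,\ \frac{k_x+1}{\theta_x}-W^x_{M^*},\
\frac{k_y+1}{\theta_y}-W^y_{M^*}\Bigr\}.
\end{equation}
The three entries have as their means the three entries defining $m$, so
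$EM^*\le m$. Each differs from its mean by at most $\|W_{M^*}\|$, so
$|M^*-m|\le\|W_{M^*}\|$. By \eqref{e:iso} with $n=0$,
\[
E(M^*-m)^2\le E\|W_{M^*}\|^2=vEM^*\le vm.\qedhere
\]
\end{proof}

\section{Estimation and Asymptotic Properties}\label{s:asym}

The post-test estimator is $\hat\theta=(\hat\theta_x,\hat\theta_y)'=S_{M^*}/M^*$.
\citet{WB2} take $\theta_j^1=\theta_j^0(1+\delta)$, or
$\theta_j^1=\theta_j^0+\delta$, and let $\delta\to0$. This forces
$N,k_x,k_y\to\infty$ (see \textbf{A.1}), so their Theorem~3 is contained in the
following result.

\begin{thm}[Main theorem]\label{t:main}
Fix any distribution of $(X_1,Y_1)$ with $\theta\in(0,1)^2$. If
$N,k_x,k_y\to\infty$, at arbitrary relative rates, then
\[
U:=\sqrt{M^*}\,(\hat\theta-\theta)\xrightarrow{D}\mathcal N_2(0,\Sigma).
\]
\end{thm}

\begin{proof}
Take $n=\lfloor m\rfloor$, which is deterministic, at most $N$, and tends to
infinity. By Lemma~\ref{l:key} and the Cauchy--Schwarz inequality,
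\[
E\Bigl\|\frac{W_{M^*}-W_n}{\sqrt n}\Bigr\|^2
=v\,E\Bigl|\frac{M^*}{n}-1\Bigr|
\le\frac{v(1+\sqrt{vm})}{n}\longrightarrow0.
\]
Thus $(W_{M^*}-W_n)/\sqrt n\to0$ and $M^*/n\to1$ in probability. Now
\[
U=\sqrt{\frac n{M^*}}\left(\frac{S_n-n\theta}{\sqrt n}
+\operatorname{diag}(\theta_x,\theta_y)\,\frac{W_{M^*}-W_n}{\sqrt n}\right),
\]
and $(S_n-n\theta)/\sqrt n\xrightarrow{D}\mathcal N_2(0,\Sigma)$ by the central
limit theorem for i.i.d.\ vectors. Slutsky's lemma completes the proof.
\end{proof}

Theorems~2 and~4 of \citet{WB2} follow. Let $\gamma=\theta_x/\theta_y$ be the
relative risk, and let $\hat\gamma=\hat\theta_x/\hat\theta_y$, defined arbitrarily
when $\hat\theta_y=0$.

\begin{cor}
Under the assumptions of Theorem~\ref{t:main}, $\hat\theta\xrightarrow{P}\theta$ and
\[
\sqrt{M^*}\,(\hat\gamma-\gamma)\xrightarrow{D}
\mathcal N\left(0,\ \gamma\Bigl(\frac{\gamma+1}{\theta_y}
-\frac{2p_{11}}{\theta_y^2}\Bigr)\right).
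\]
\end{cor}

\begin{proof}
We have $\hat\theta-\theta=U/\sqrt{M^*}$ and $M^*\ge\min\{N,k_x,k_y\}\to\infty$,
which gives consistency. On the event $\{\hat\theta_y>0\}$, whose probability
therefore tends to one,
$\sqrt{M^*}(\hat\gamma-\gamma)=(U_x-\gamma U_y)/\hat\theta_y$. The limit is
centered normal with variance
$E(X_1-\gamma Y_1)^2/\theta_y^2=(\theta_x+\gamma^2\theta_y-2\gamma p_{11})/\theta_y^2$,
which is the stated value.
\end{proof}

\begin{rem}\label{r:gap}
The original proof asserts the limit $\mathcal N_2(0,\Sigma)$ conditionally on each
way of terminating. This can fail when two boundaries compete. Take
$\theta=\theta^0$ with $\theta_x^0=\theta_y^0$, and use the design \eqref{e:approx}
below. The event $\{M>N\}$ has limiting probability at least $1-\alpha$, and on it
\[
U_x\le\frac{k_x-N\theta_x}{\sqrt N}\longrightarrow
z_{1-\alpha/2}\sqrt{\theta_x(1-\theta_x)}.
\]
So the conditional law of $U$ cannot converge to $\mathcal N_2(0,\Sigma)$. The
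proof above does not condition on the way of terminating, and it covers these
parameter values along with all others.
\end{rem}

\section{Summary and Discussion}\label{s:disc}

The proof uses \eqref{e:iso} twice. At $n=0$, together with \eqref{e:min}, it
locates the terminal sample size. At $n=\lfloor m\rfloor$ it replaces the stopped
sum by a fixed-sample sum. Anscombe's theorem allows indices that depend on future
observations, which is why its proof controls a whole window of partial sums. Here
$M^*$ is a stopping time, and a single difference suffices.

Lemma~\ref{l:key} is not asymptotic. For every design and every correlation, it
bounds the average sample number (ASN) and the variance of the sample size:
\[
m-\sqrt{vm}\le EM^*\le m,\qquad \operatorname{Var}(M^*)\le vm.
\]
The upper bound on the ASN appears, for one side effect, in \citet{WB1}.

The dimension plays no role. For $d$ side effects with probabilities
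$\theta_1,\dots,\theta_d\in(0,1)$ and arbitrary dependence within a subject, take
$v=\sum_j(1-\theta_j)/\theta_j$ and let the minima in $m$ and in \eqref{e:min} have
$d+1$ entries. Lemma~\ref{l:key} and Theorem~\ref{t:main} then hold with the same
proofs, with $\Sigma$ the covariance matrix of the $d$ indicators.

\section{Technical Derivations}\label{s:tech}

\noindent\textbf{A.1. The design constants diverge.}
We check that $N_j,k_j\to\infty$ as $\theta_j^1\downarrow\theta_j^0$; compare
Lemma~1 of \citet{WB1}. Suppose first that \eqref{e:design} holds. Generate two
Bernoulli samples of size $N_j$, with parameters $\theta_j^0$ and $\theta_j^1$,
from the same uniform variables. They differ with probability at most
$N_j(\theta_j^1-\theta_j^0)$, so
\[
0<1-\beta-\alpha/2
\le\Prob_{\theta_j^1}(S^j_{N_j}>k_j)-\Prob_{\theta_j^0}(S^j_{N_j}>k_j)
\le N_j(\theta_j^1-\theta_j^0).
\]
Hence $N_j\to\infty$. It follows that $\Prob_{\theta_j^0}(S^j_{N_j}>K)\to1$ for each
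fixed $K$, and \eqref{e:design} then forces $k_j>K$ eventually.

Wang and Boukai also allow the normal approximation to \eqref{e:design},
\begin{equation}\label{e:approx}
N_j=\left[\Bigl(\frac{z_{1-\alpha/2}\,\sigma_0+z_{1-\beta}\,\sigma_1}
{\theta_j^1-\theta_j^0}\Bigr)^2\right],\qquad
k_j=\Bigl[N_j\theta_j^0+z_{1-\alpha/2}\,\sigma_0\sqrt{N_j}-\tfrac12\Bigr],
\end{equation}
where $\sigma_i^2=\theta_j^i(1-\theta_j^i)$, $z_p$ is the standard normal
$p$-quantile and $[\cdot]$ denotes the nearest integer.\footnote{Their formula
prints $z_\beta$; their numerical value $N=121$ corresponds to $z_{1-\beta}$.} The
numerator tends to $(z_{1-\alpha/2}+z_{1-\beta})\sigma_0>0$. So again
$N_j\to\infty$, and $k_j/N_j\to\theta_j^0>0$.

\medskip
\noindent\textbf{A.2. Monotonicity of the power.}
The next lemma is needed only for Theorem~\ref{t:err}.

\begin{lemma}
If two distributions have the same correlation $\rho$ and means
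$\theta\le\tilde\theta$, then $\Pi(\theta,\rho)\le\Pi(\tilde\theta,\rho)$.
\end{lemma}

\begin{proof}
Denote their cell probabilities by $p_{ab}$ and $\tilde p_{ab}$. For
$s,t\in(0,1)$ with $s,t\ge p_{11}$, the function
\[
r(s,t)=\frac{p_{11}-st}{\sqrt{s(1-s)t(1-t)}}
=\frac1{\sqrt{t(1-t)}}
\left(p_{11}\sqrt{\frac{1-s}s}-(t-p_{11})\sqrt{\frac s{1-s}}\right)
\]
is nonincreasing in $s$, and by symmetry in $t$. Thus
$r(\tilde\theta)\le r(\theta)=\rho$. Replacing $p_{11}$ by $\tilde p_{11}$ in the
first expression for $r(\tilde\theta)$ gives exactly $\rho$, so
$p_{11}\le\tilde p_{11}$. The same argument for $(1-X_1,1-Y_1)$, with the two
distributions interchanged, gives $\tilde p_{00}\le p_{00}$. Consequently each of
the events
\[
\{X_i=Y_i=1\},\qquad\{X_i=1\},\qquad\{Y_i=1\},\qquad\{X_i+Y_i\ge1\}
\]
is at least as likely under the second distribution as under the first. These are
all the nonempty proper increasing subsets of $\{0,1\}^2$. When the other
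observations are held fixed, rejection is an increasing event in $(X_i,Y_i)$.
Changing the distributions of the $N$ observations one at a time therefore never
lowers the probability of rejection.
\end{proof}

\end{document}
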